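# Online Decision-Making When Only the Differences Between Arms Are Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO Bandit of Bastani and Bayati has regret $O(s_0^2[\log T+\log d]^2)$ when each arm's reward is a fixed linear function of $s_0$ out of $d$ covariates. We show that the arms need be neither sparse nor fixed. Subject to an $\ell_1$ bound, they may share a component that involves every covariate and changes in every round. If the optimal arms differ in only $s$ coefficients, our policy has regret $O(s^2[\log d+\log T])$. This improves to $O(s^2\log d+s\log T)$ under positive definiteness. For dense arms, the earlier guarantees known to us are polynomial in $d$ or $T$, even without time variation. The policy estimates differences between arms by reweighting users, and it records past imbalances so that no covariate is poorly balanced too often. We strengthen one hypothesis, by removing the cone restriction from the compatibility condition, and we prove that polynomial regret is unavoidable if the restriction is kept.

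*Key words:* contextual bandits, high-dimensional statistics, covariate balancing, sparse treatment effects

## 1. Introduction

A physician choosing between two drugs may have thousands of measurements on a patient. Many of them bear on how the patient will fare, while only a few may bear on which drug is better. An advertiser is in a similar position: much of a user's history predicts a purchase, and little of it predicts which offer will work best. In both cases, the part of the outcome common to all decisions also moves with seasons and trends.

The standard guarantee for such problems is Theorem 1 of Bastani and Bayati (2020), hereafter BB. It bounds the regret of the LASSO Bandit by $O(s_0^2[\log T+\log d]^2)$, where $s_0$ counts all the covariates that affect an arm's reward. If every covariate has some effect, then $s_0=d$ and the bound is vacuous in high dimensions.

Estimating each arm more carefully does not repair this. Over an $\ell_1$ ball in high dimensions, the minimax Euclidean error from $n$ samples has order $(\log d/n)^{1/4}$ (Raskutti et al. 2011), whereas BB's argument needs roughly $n^{-1/2}$. Randomizing the arms would cancel their common component, but randomization costs regret. A good policy gives different arms to different kinds of users, so the common component does not cancel in its data.

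We show that logarithmic regret is nevertheless attainable.

### 1.1. Main Contributions

**Algorithm.** The *Balancing Bandit* estimates one coefficient at a time, using weights that nearly cancel all the other covariates. Choosing these weights afresh in each epoch leads to a bound containing $\log d\cdot\log T$. We instead keep a ledger of each covariate's past imbalance, which turns this product into a sum. Every step is a convex program.

**Theory.** Theorem 1 requires sparsity only of the differences between optimal arms, and allows even this to be approximate. It needs no minimum signal strength, no sparsity of the inverse covariance matrix, and no sparsity of the sub-optimal arms. For dense arms with sparse differences, it reduces the dimension dependence of BB's bound from $d^2\log^2 d$ to $\log d$.

**Limits.** Theorem 2 shows that, over a range of high-dimensional problems, knowing the arms to be sparse and fixed would not improve the rate. Theorem 3 shows that BB's compatibility condition must be strengthened for our conclusion to hold.

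### 1.2. Related Literature

Goldenshluger and Zeevi (2013) introduced the use of forced samples to screen arms, and proved that $\log T$ is the optimal order in fixed dimension. BB carried this design to high dimensions. We keep their screening step.

Later work sharpened the rate for sparse, fixed parameters. Wang et al. (2018) obtain $O(s_0^2(s_0+\log d)\log T)$. In a single-parameter model, Lee et al. (2025) weaken the diversity assumptions and obtain $O(s_0^2\log(dT)\log T)$. Ariu et al. (2022) obtain additive dependence on $\log d$ and $\log T$ under minimum-signal and symmetry conditions.

The sharpest rate we know of is $O(s_0\log s_0\,[\log d+\log T])$, due to Liu and Song (2025), under additional conditions on the covariates. We borrow their observation that an undetected coefficient has a total cost that does not depend on its size. All of these bounds are polynomial in $d$ for dense arms.

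Greenewald et al. (2017) and Krishnamurthy et al. (2018) allow more general shared rewards than we do, remove them by randomization, and obtain $\sqrt T$-type regret. Dense parameters with sparse differences appear in multitask bandits (Xu and Bastani 2021), with regret polynomial in $d$, and in offline testing (Gao and Wang 2022).

Balancing weights come from Javanmard and Montanari (2014), Zubizarreta (2015) and Athey et al. (2018). Confidence intervals that account for bias under an $\ell_1$ bound are studied by Armstrong et al. (2020). Greedy minimization of an $\ell_p$ norm comes from load balancing (Awerbuch et al. 1995, Molinaro 2017). To our knowledge, its use to control estimation bias across epochs is new.

Section 2 gives the model, §3 the policy and results, and §4 the regret analysis. The remaining proofs are in the appendix.

## 2. Problem Formulation

**Notation.** We write $v(j)$ for a coordinate of $v$, $e_j$ for a basis vector, and $v_D$ for $v$ with its entries outside $D$ set to zero. The vector $v^2$ is the coordinatewise square, and $\mathbf 1$ is the all-ones vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. A variable $Z$ is $\sigma$-subgaussian if $\mathbb Ee^{yZ}\le e^{\sigma^2y^2/2}$ for all real $y$.

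Covariates $X_1,X_2,\ldots$ are i.i.d. from an unknown distribution on $\mathcal X\subset\mathbb R^d$, with $d\ge2$. After seeing $X_t$, the policy chooses an arm $\pi_t\in[K]$. If $\pi_t=i$, it observes
$$Y_t=X_t^\top\beta_{i,t}+\varepsilon_{i,t},\qquad \beta_{i,t}=\beta_i+\gamma_t .$$
The noise variables are independent, $\sigma$-subgaussian, and independent of the covariates. The sequence $(\gamma_t)$ is deterministic and unknown, with $\gamma_1=0$. BB's model is the case $\gamma_t\equiv0$.

The *contrast* of two arms is $\delta_{ii'}=\beta_i-\beta_{i'}$. The gap of arm $i$ and the regret are
$$\Delta_i(x)=\max_{i'}x^\top\delta_{i'i},\qquad R_T=\sum_{t\le T}\mathbb E\,\Delta_{\pi_t}(X_t).$$
The horizon $T\ge2$ is unknown.

### 2.1. Assumptions

**Assumption 1 (Parameter set).** We have $\|x\|_\infty\le x_{\max}$ on $\mathcal X$, and $\sum_{l}\sup_t|\beta_{i,t}(l)|\le b$ for every arm.

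For fixed parameters this is BB's first assumption. It places no limit on how often the parameters change. We rescale so that $x_{\max}=b=1$. Each round then costs at most 2.

**Assumption 2 (Margin condition).** For all $i\ne i'$ and $\kappa>0$, we have $\Pr[0<|X^\top\delta_{ii'}|\le\kappa]\le C_0\kappa$.

**Assumption 3 (Arm optimality).** There are $h,p_*>0$ and a partition of the arms into $\mathcal K_{opt}$ and $\mathcal K_{sub}$ with the following properties. For $i\in\mathcal K_{sub}$, we have $\Delta_i>h$ on $\mathcal X$. For $i\in\mathcal K_{opt}$, the set $U_i=\{x:\min_{i'\ne i}x^\top\delta_{ii'}>h\}$ has probability at least $p_*$.

These two assumptions are BB's. Let $\Sigma_i=\mathbb E[XX^\top\mid X\in U_i]$.

**Assumption 4 (Identifiable contrasts).** There are $s\ge1$, $\tau\ge0$, $\phi_0>0$ and an unknown set $D$ of at most $s$ coordinates such that, for all $i,i'\in\mathcal K_{opt}$:

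(a) $\|(\delta_{ii'})_{D^c}\|_1\le\tau$;

(b) $\|v_D\|_1^2\le s\,v^\top\Sigma_iv/\phi_0^2$ for every $v\in\mathbb R^d$.

Part (a) replaces sparsity of the arms. The main case is $\tau=0$.

For comparison with part (b), the *compatibility condition* for a set $I$ requires $\|v_I\|_1^2\le|I|\,v^\top\Sigma_iv/\phi_0^2$ only on the cone $\|v_{I^c}\|_1\le3\|v_I\|_1$. BB impose it with $I=\operatorname{supp}(\beta_i)$. We use $D$ and drop the cone. Part (b) holds whenever $\Sigma_i\succeq\phi_0^2I_d$, which is also how BB verify their condition in their examples. It allows the covariates outside $D$ to be collinear with one another.

**Simple Example.** Let $X$ be uniform on $[-1,1]^d$, and let $\beta_i=\theta+e_i/2$ for $i=1,2$, where $\|\theta\|_1\le1/2$. The assumptions hold with $s=2$, $\tau=0$ and constants free of $d$. BB's sparsity parameter is $s_0=d$ for almost every $\theta$.

Throughout, $C,C_1,C_2,\ldots$ denote constants that depend only on $K,\sigma,C_0,h,p_*,\phi_0$. The value of $C$ may change from line to line.

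## 3. Balancing Bandit Algorithm

The policy runs in epochs of doubling length. A small forced sample gives rough contrasts, which ensure that users in $U_i$ receive arm $i$. The data collected in this way give accurate contrasts for the next epoch.

### 3.1. Estimation by Balancing

A *batch* is a fixed set of $n$ rounds in which the pairs $(X_t,\pi_t)$ are i.i.d. given some $\sigma$-field $\mathcal F$, and whose noise is independent of these pairs and of $\mathcal F$. Let $\bar\beta_i$ be the average of $\beta_{i,t}$ over all rounds of the batch. Then $\bar\beta_i-\bar\beta_{i'}=\delta_{ii'}$.

Fix an arm $i$ and a coordinate $j$. Consider weights $w\in\mathbb R^n$ with $w_t=0$ unless $\pi_t=i$. Their *imbalance* is $g(w)=\sum_tw_tX_t-e_j$, and
$$\sum_tw_tY_t-\bar\beta_i(j)=g(w)^\top\bar\beta_i+\zeta(w),\qquad \zeta(w)=\sum_tw_t(Y_t-X_t^\top\bar\beta_i).\tag{1}$$
We use two choices of weights. Put $\bar\sigma=\sigma+2$ and $p=\lceil\log 2d\rceil$.

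**Definition 1 (Interval weights).** Given a level $L\ge\log2d$, let $w$ minimize $\|g(w)\|_\infty^2+L\|w\|_2^2$. Set
$$\check\beta_{ij}=\sum_tw_tY_t,\qquad \omega_{ij}=4\bar\sigma\sqrt{\|g(w)\|_\infty^2+L\|w\|_2^2},\qquad I_{ij}=[\check\beta_{ij}-\omega_{ij},\,\check\beta_{ij}+\omega_{ij}].$$

**Definition 2 (Ledger weights).** Given a *ledger* $H\in[0,\infty)^d$, let $w$ minimize the $\ell_p$ norm of
$$H+n\,g(w)^2+n\|w\|_2^2\,\mathbf 1.\tag{2}$$
Set $\hat\beta_{ij}=\sum_tw_tY_t$, and replace $H$ by the vector (2).

Both objectives are strictly convex and coercive, so their minimizers are unique. Neither objective involves the rewards in the batch.

Given points $z_{ij}\in I_{ij}$, define the *thresholded contrasts*
$$\hat\delta_{ii'}(j)=(z_{ij}-z_{i'j})\,\mathbb I\big\{|\check\beta_{ij}-\check\beta_{i'j}|>2(\omega_{ij}+\omega_{i'j})\big\}.\tag{3}$$

### 3.2. Description of Algorithm

Let $n_k=2^k$, $L_k=\log(dn_k)$ and $N_k=\lceil qL_k\rceil$. Ties between arms are broken by index.

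**Algorithm: Balancing Bandit**

*Input:* $q,h,p_*,\sigma$. Initialize all contrasts $\hat\delta_{ii'}$ to zero. For each pair $(i,j)$, initialize a separate ledger to zero.

For $k=1,2,\ldots$:

1. **Forced sampling.** Play uniformly random arms until there have been $2N_k$ forced rounds in total. The odd-numbered forced rounds form the batch $\mathcal T_k$. The even-numbered ones are used for validation.
2. **Active arms.** For each arm, compute the least squares estimate $\tilde\beta_i$ over the unit $\ell_1$ ball from its rounds in $\mathcal T_k$. Let $A_k$ contain the arms that maximize $X_t^\top\tilde\beta_i$ in at least a fraction $p_*/2$ of the validation rounds. If there are none, let $A_k=[K]$.
3. **Rough contrasts.** Compute (3) on $\mathcal T_k$ at level $L_k$ with $z_{ij}=\check\beta_{ij}$. Call the result $\tilde\delta_{ii'}$.
4. **Regular rounds.** The next $n_k$ rounds form the batch $\mathcal S_k$. In each of them, let
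$$\hat{\mathcal K}=\Big\{i\in A_k:\max_{i'\in A_k}X_t^\top\tilde\delta_{i'i}\le h/2\Big\},$$
or $\hat{\mathcal K}=A_k$ if this set is empty. Play the arm $i\in\hat{\mathcal K}$ that minimizes $\max_{i'\in A_k}X_t^\top\hat\delta_{i'i}$.
5. **Update.** On $\mathcal S_k$, apply Definition 1 at level $L_k$ and Definition 2 to every $(i,j)$. Recompute $\hat\delta$ from (3), with $z_{ij}$ the projection of $\hat\beta_{ij}$ onto $I_{ij}$.

**Long-horizon version.** If the $\Sigma_i$ are positive definite, exact balance eventually becomes possible. Let $k_*$ be the first $k$ with $n_k\ge C_4d^4$, and put $\mu=p_*\phi_0^2/(2K)$. For $k>k_*$, use $N_k=N_{k_*}+\lceil C_1\rceil(k-k_*)$ and replace steps 3–5 as follows. With $n=n_{k-1}$, let
$$G_i=\frac1n\sum_{t\in\mathcal S_{k-1}:\,\pi_t=i}X_tX_t^\top .$$

- If $G_i\succeq\mu I_d$ for all $i\in A_k$, compute ordinary least squares contrasts from $\mathcal S_{k-1}$. Set to zero all entries of magnitude at most $\lambda=C_3\sqrt{\log d/n}$. Run step 4 with these contrasts and $\hat{\mathcal K}=A_k$.
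- Otherwise, play uniformly random arms throughout $\mathcal S_k$.

### 3.3. Main Result: Regret Analysis of the Balancing Bandit

**Theorem 1.** *There are constants $C_1,\ldots,C_4$ such that the following holds under Assumptions 1–4, for every $q\ge C_1s^2$ and all $d,T\ge2$.*

*(a) The Balancing Bandit satisfies*
$$R_T\le C_2\big(q\,[\log d+\log T]+T\tau^2\big).$$

*(b) If also $\Sigma_i\succeq\phi_0^2I_d$ for all $i\in\mathcal K_{opt}$, the long-horizon version satisfies*
$$R_T\le C_2\big(q\log d+s\log T+T\tau^2\big).$$

Taking $q=C_1s^2$ and $\tau=0$ gives the rates in the abstract. The policy does not need to know $D$, $\tau$ or $T$. In BB's own model with $\Sigma_i\succeq\phi_0^2I_d$, the theorem applies with $s\le Ks_0$ and $\tau=0$.

**Lower Bounds.** Goldenshluger and Zeevi (2013) show that order $\log T$ is necessary, and Liu and Song (2025) prove a lower bound of order $s_0[\log d+\log T]$ for their class of instances. In the next two results, $K=2$, the noise is standard normal, $\gamma_t\equiv0$, and all constants, including $c>0$, are universal.

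**Theorem 2.** *Let $s\ge2$, $d\ge T\ge\max\{512,(s^2\log d)^3\}$ and $0\le\tau\le T^{-1/3}$. Every policy has $R_T\ge c(s^2\log d+T\tau^2)$ on some instance satisfying Assumptions 1–4. When $\tau=0$, the instance can be taken to have $s$-sparse arms.*

This benchmark adapts a standard mixture argument (see Collier et al. 2017). In its range, Theorem 1(a) is tight, and a dense, changing common component costs only a constant factor.

**Theorem 3.** *Let $d=T+3$. There are two instances that satisfy Assumptions 1–3, Assumption 4(a) with $s=2$ and $\tau=0$, and the compatibility condition for both $\operatorname{supp}(\beta_i)$ and $D$, such that every policy has $R_T\ge cT^{1/3}$ on one of them.*

## 4. Key Steps of the Analysis

If $\tau>h/16$, Theorem 1 follows from $R_T\le2T$. We therefore assume $\tau\le h/16$.

### 4.1. A Tail Inequality for Balancing Estimators

Call $w$ *symmetric* if it depends only on $\mathcal F$ and the pairs $(X_t,\pi_t)$, and permuting the pairs permutes $w$ in the same way. The weights of Definitions 1 and 2 are symmetric, by uniqueness. For such weights, the changing parameters act like additional noise.

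**Lemma 1.** *Let $w$ be symmetric. Given $\mathcal F$ and the unordered collection of pairs, $\zeta(w)$ is $\bar\sigma\|w\|_2$-subgaussian.*

Assumption 4(b) supplies weights that balance exactly in expectation. They are used only in the analysis.

**Lemma 2.** *For $i\in\mathcal K_{opt}$ and $j\in D$, there is a function $u_{ij}$ that vanishes outside $U_i$ and satisfies $\mathbb E[u_{ij}(X)X]=e_j$. The numbers $a_{ij}=(K\,\mathbb Eu_{ij}(X)^2)^{1/2}$ satisfy $a_{ij}\ge1$ and $\sum_{j\in D}a_{ij}\le Cs$.*

Call a batch *covering* if its rule gives arm $i$ to every user in $U_i$, for each $i\in\mathcal K_{opt}$, or if its arms are uniformly random.

**Proposition 1.** *Given $\mathcal F$, the following hold with probability at least $1-5Ke^{-2L}$.*

*(i) $\bar\beta_i(j)\in I_{ij}$ for all $i,j$.*

*(ii) If the batch is covering, then $\omega_{ij}\le Ca_{ij}\sqrt{L/n}$ for all $i\in\mathcal K_{opt}$ and $j\in D$.*

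Suppose (i) holds. Fix $i,i'\in\mathcal K_{opt}$, and write $\delta=\delta_{ii'}$ and $\Omega_j=\omega_{ij}+\omega_{i'j}$. If (3) keeps coordinate $j$, then $|\delta(j)|>\Omega_j$, so its error is at most $2\Omega_j\le2|\delta(j)|$. If (3) discards it, the error is $|\delta(j)|\le3\Omega_j$. Hence
$$\|\hat\delta_{ii'}-\delta\|_1\le2\tau+\sum_{j\in D}\Big(|z_{ij}-\bar\beta_i(j)|+|z_{i'j}-\bar\beta_{i'}(j)|+|\delta(j)|\,\mathbb I\{|\delta(j)|\le3\Omega_j\}\Big).\tag{4}$$

### 4.2. Tail Inequality for the Forced-Sample Estimators

**Proposition 2.** *For $C_1$ large enough, each of the following holds with probability at least $1-C4^{-k}$.*

*(i) If $N_k\ge C_1L_k$, then $A_k=\mathcal K_{opt}$.*

*(ii) If $N_k\ge C_1s^2L_k$, then $\|\tilde\delta_{ii'}-\delta_{ii'}\|_1\le h/4$ for all $i,i'\in\mathcal K_{opt}$.*

Let $\mathcal F_k$ be the history before $\mathcal S_k$, and let $\mathcal A_k\in\mathcal F_k$ be the event that both conclusions hold. On $\mathcal A_k$, the rough gaps in step 4 are within $h/4$ of the true gaps. Thus $\hat{\mathcal K}$ contains a best arm, and it equals $\{i\}$ on $U_i$. In particular, $\mathcal S_k$ is covering.

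### 4.3. Cumulative Error of the Ledger Estimator

Proposition 1 bounds $n_k$ times the squared error of a coefficient by order $L_k$ in each epoch. The ledger weights incur this amount only once over all epochs. A subscript $k$ marks quantities computed on $\mathcal S_k$.

**Proposition 3.** *For $i\in\mathcal K_{opt}$, $j\in D$ and $m\ge1$,*
$$\sum_{k\le m}n_k\,\mathbb E\big(\hat\beta_{ij,k}-\bar\beta_{i,k}(j)\big)^2\le Ca_{ij}^2L_m .$$

The proof shows that once the norm of the ledger reaches order $a_{ij}^2\log d$, sampling fluctuations add only order $a_{ij}^2$ per epoch. The function $u_{ij}$ may be heavy-tailed and must be truncated, but the truncation costs also sum to order $a_{ij}^2\log d$.

### 4.4. Bounding the Cumulative Error of the Contrasts

Let $\mathcal E_k$ be the event that $\mathcal A_k$ holds and that both conclusions of Proposition 1 hold for $\mathcal S_k$. Then $\Pr[\mathcal E_k^c]\le C4^{-k}$. Let $\eta_k$ be the largest $\ell_1$ error of a contrast between optimal arms after step 5 of epoch $k$.

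We apply the triangle inequality to (4) in the seminorm
$$(Z_k)\mapsto\Big(\sum_{k\le m}n_k\mathbb E[Z_k^2\,\mathbb I(\mathcal E_k)]\Big)^{1/2}.$$
The constant term contributes at most $C\tau\sqrt{n_m}$. On $\mathcal E_k$, projection onto $I_{ij}$ cannot increase the error. By Proposition 3, the two estimation terms for coordinate $j$ therefore contribute at most $C(a_{ij}+a_{i'j})\sqrt{L_m}$.

For the last term, the doubling of $n_k$ gives
$$\sum_kn_ky^2\,\mathbb I\{n_ky^2\le B\}\le2B\qquad\text{for all }y\in\mathbb R,\ B\ge0.\tag{5}$$
By Proposition 1(ii), we may take $y=\delta(j)$ and $B=C(a_{ij}+a_{i'j})^2L_m$. Summing over $j\in D$ with Lemma 2, and then over pairs of arms, we obtain
$$\sum_{k\le m}n_k\,\mathbb E[\eta_k^2\,\mathbb I(\mathcal E_k)]\le C(s^2L_m+n_m\tau^2).\tag{6}$$

### 4.5. Proof of the Main Result

*Proof of Theorem 1(a).* The first $m=\lceil\log_2T\rceil$ epochs contain all $T$ rounds, and $n_m\le2T$. Forced rounds cost at most $4N_m$, and $\mathcal S_1$ costs at most 4.

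Consider a round in $\mathcal S_{k+1}$, on the event $\mathcal E_k\cap\mathcal A_{k+1}\in\mathcal F_{k+1}$. Every estimated gap is within $\eta_k$ of the truth, and $\hat{\mathcal K}$ contains a best arm. The chosen arm thus has gap at most $2\eta_k$. By Assumption 2, this gap is positive with conditional probability at most $2K^2C_0\eta_k$. Therefore
$$R_T\le4N_m+4+\sum_{k<m}n_{k+1}\Big(4K^2C_0\,\mathbb E[\eta_k^2\,\mathbb I(\mathcal E_k)]+C4^{-k}\Big).$$
Inequality (6) completes the proof. Part (b) is proved in §EC.4. ∎

## 5. Conclusions

Logarithmic regret with high-dimensional covariates does not require sparse or stable arm parameters. Sparse, identifiable differences between the optimal arms are enough.

**Limitations and future directions.** Theorem 1 does not cover sparse instances that satisfy BB's compatibility condition but violate Assumption 4(b). Theorem 3 shows that some strengthening is needed for dense arms, though ours may not be the weakest possible. The common component must be linear, bounded as in Assumption 1, and unresponsive to the data. As in BB, the policy needs bounds on the problem constants, and we have not optimized the dependence on them. We make no optimality claim for short horizons and report no experiments.

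# Appendix

## EC.1. Proof of the Tail Inequality for Balancing Estimators

*Proof of Lemma 1.* We use the permutation martingale of Maurey (1979). Condition on $\mathcal F$ and the unordered pairs, and list the pairs so that $|w_1|\ge\cdots\ge|w_n|$. Their assignment to rounds is a uniformly random bijection $\varsigma$. The sum $S=\sum_rw_rX_r^\top\beta_{i,\varsigma(r)}$ has mean $\sum_rw_rX_r^\top\bar\beta_i$.

Reveal $\varsigma(1),\varsigma(2),\ldots$ in turn. The completions of two possible values of $\varsigma(r)$ can be coupled by exchanging the rounds of $r$ and one later index. This changes $S$ by at most $4|w_r|$. The $r$th martingale increment thus lies in an interval of that length, and Hoeffding's lemma shows that $S-\mathbb ES$ is $2\|w\|_2$-subgaussian.

Given $\varsigma$ as well, $\sum_tw_t\varepsilon_{i,t}$ is $\sigma\|w\|_2$-subgaussian. Adding it to $S-\mathbb ES$ gives $\zeta(w)$. ∎

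*Proof of Lemma 2.* Let $Q=\mathbb E[XX^\top\mathbb I\{X\in U_i\}]\succeq p_*\Sigma_i$. By Assumption 4(b), every null vector of $Q$ vanishes on $D$. Hence $e_j$ lies in the range of $Q$ for $j\in D$. With $Q^+$ the pseudoinverse, set
$$u_{ij}(x)=x^\top Q^+e_j\,\mathbb I\{x\in U_i\}.$$
Then $\mathbb E[u_{ij}(X)X]=e_j$ and $\mathbb Eu_{ij}^2=Q^+_{jj}$. Also $1=\mathbb E[u_{ij}(X)X(j)]\le a_{ij}$.

Let $z$ be a sign vector supported on $D$. Assumption 4(b) with $v=Q^+z$ gives
$$(z^\top Q^+z)^2\le\|v_D\|_1^2\le\frac{s}{p_*\phi_0^2}\,z^\top Q^+z .$$
So $z^\top Q^+z\le s/(p_*\phi_0^2)$. Averaging over signs gives the same bound for $\sum_{j\in D}Q^+_{jj}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Comparison weights.** Consider a covering batch, and fix $i\in\mathcal K_{opt}$, $j\in D$ and $a=a_{ij}$. If the arms are uniformly random, set $\xi_t=Ku_{ij}(X_t)\mathbb I\{\pi_t=i\}$. Otherwise set $\xi_t=u_{ij}(X_t)$. In both cases $\xi_t=0$ unless $\pi_t=i$, and
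$$\mathbb E[\xi_tX_t]=e_j,\qquad\mathbb E\xi_t^2\le a^2 .$$
Here expectations are conditional on $\mathcal F$. For $M\ge1$, define
$$w_t^*=\frac{\xi_t}{n}\,\mathbb I\{|\xi_t|\le a\sqrt{n/M}\},\qquad F=\sqrt n\,\big(g(w^*)-\mathbb Eg(w^*)\big).$$
The truncation bias satisfies
$$\|\mathbb Eg(w^*)\|_\infty\le\varrho:=\mathbb E\big[|\xi_t|\,\mathbb I\{|\xi_t|>a\sqrt{n/M}\}\big]\le a\sqrt{M/n}.\tag{7}$$

Bernstein's inequality states that a sum of independent centered variables, each bounded by $B$ and with total variance at most $V$, exceeds $\sqrt{2Vy}+By$ with probability at most $e^{-y}$. For $F(l)$ we may take $V=a^2$ and $B=2a/\sqrt M$. For $n\|w^*\|_2^2$, whose mean is at most $a^2$, we may take $V=a^4/M$ and $B=a^2/M$. Thus
$$\Pr\big[|F(l)|>a(\sqrt{2y}+2y/\sqrt M)\big]\le2e^{-y},\tag{8}$$
$$\Pr\big[n\|w^*\|_2^2>a^2(1+\sqrt{2y/M}+y/M)\big]\le e^{-y}.\tag{9}$$

*Proof of Proposition 1.* In (1), the first term is at most $\|g(w)\|_\infty$ in magnitude. By Lemma 1, $|\zeta(w)|\le3\bar\sigma\sqrt L\|w\|_2$ except with probability $2e^{-9L/2}$. A union bound over the $Kd$ pairs proves (i), with failure probability at most $2Ke^{-2L}$.

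For (ii), use (7)–(9) with $M=L$ and $y=4L$. They give
$$\|g(w^*)\|_\infty^2+L\|w^*\|_2^2\le Ca_{ij}^2L/n$$
for all the relevant $i,j$, except with probability $Kd(2d+1)e^{-4L}\le3Ke^{-2L}$. The interval weights minimize the left side, so they satisfy the same bound. ∎

## EC.2. Proof of the Tail Inequality for the Forced-Sample Estimators

*Proof of Proposition 2.* The forced rounds occur at fixed times and use independent random arms. So $\mathcal T_k$ is a covering batch with trivial $\mathcal F$. Write $N=N_k$, $L=L_k$ and $\Sigma=\mathbb EXX^\top$.

(i) For an arm $i$, put
$$G=\frac1N\sum_{t\in\mathcal T_k}\mathbb I\{\pi_t=i\}X_tX_t^\top,\qquad z=\frac1N\sum_{t\in\mathcal T_k}\mathbb I\{\pi_t=i\}X_t(Y_t-X_t^\top\bar\beta_i).$$
Then $\mathbb EG=\Sigma/K$, and $\mathbb Ez=(KN)^{-1}\Sigma\sum_t(\beta_{i,t}-\bar\beta_i)=0$. The summands are independent, and their centered entries are $C$-subgaussian. Except with probability $C4^{-k}$, every arm therefore has
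$$\|z\|_\infty+\|G-\Sigma/K\|_\infty\le C\sqrt{L/N}.$$

Let $v_i=\tilde\beta_i-\bar\beta_i$, so that $\|v_i\|_1\le2$. Since $\bar\beta_i$ is feasible, first-order optimality gives $v_i^\top Gv_i\le z^\top v_i$. Hence
$$v_i^\top\Sigma v_i\le K\big(2\|z\|_\infty+4\|G-\Sigma/K\|_\infty\big)\le C\sqrt{L/N}.$$
For $C_1$ large, Markov's inequality shows that a fresh $X$ satisfies $\max_i|X^\top v_i|<h/2$ with probability at least $1-p_*/4$. For such an $X$, the arm that maximizes $X^\top\tilde\beta_i$ has gap below $h$.

Each optimal arm is thus the maximizer with probability at least $3p_*/4$, and each sub-optimal arm with probability at most $p_*/4$. The validation covariates are independent of the estimates. By Hoeffding's inequality, $A_k=\mathcal K_{opt}$ except with further probability $2Ke^{-Np_*^2/8}\le C4^{-k}$.

(ii) By Proposition 1, Lemma 2 and (4), each error is at most $2\tau+Cs\sqrt{L/N}$, except with probability $C4^{-k}$. This is at most $h/4$ for $C_1$ large. ∎

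## EC.3. Proof of the Cumulative Bound for the Ledger Estimator

*Proof of Proposition 3.* Fix $i,j$, write $a=a_{ij}$ and $u=u_{ij}(X)$, and let $H_k$ be the ledger after epoch $k$. Note that $\|\mathbf 1\|_p=d^{1/p}\le e$.

*Step 1: the ledger bounds the error.* By Assumption 1, there is a probability vector $\nu$ with $|\beta_{i,t}(l)|\le\nu(l)$ for all $t,l$. Hence $(g^\top\bar\beta_{i,k})^2\le\nu^\top g^2$ for every vector $g$ and every $k$. By (1) and Lemma 1,
$$\sum_{k\le m}n_k\mathbb E\big(\hat\beta_{ij,k}-\bar\beta_{i,k}(j)\big)^2\le\bar\sigma^2\,\mathbb E[\nu^\top H_m]\le\bar\sigma^2\,\mathbb E\|H_m\|_p.\tag{10}$$

*Step 2: growth in one epoch.* Condition on $\mathcal F_k$ and suppose that $\mathcal A_k$ holds. Take the comparison weights with $M=p$, and call their truncation bias $\varrho_k$. By (8),
$$\big(\mathbb E|F(l)|^{2r}\big)^{1/(2r)}\le Ca\big(\sqrt r+r/\sqrt p\big).$$
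So there is $\alpha=Ca^2$ such that
$$\mathbb E\big(2F(l)^2\big)^r\le(\alpha r)^r\qquad\text{for }r=1,\ldots,p .$$

Define $B_0=2e^2p\alpha$ and $B_k=\max\{\|H_k\|_p,B_0\}$. Abbreviate $H=H_{k-1}$ and $B=B_{k-1}$. The ledger weights do at least as well as $w^*$, and $n_kg(w^*)^2\le2F^2+2n_k\varrho_k^2\mathbf 1$ coordinatewise. Therefore
$$B_k\le W+e\big(2n_k\varrho_k^2+n_k\|w^*\|_2^2\big),\qquad W=\max\{\|H+2F^2\|_p,B_0\}.$$

We have $W^p\le B^p+\|H+2F^2\|_p^p-\|H\|_p^p$. Expand the right side by the binomial theorem. Using $\binom pr\le(ep/r)^r$ and Hölder's inequality $\sum_lH(l)^{p-r}\le d^{r/p}B^{p-r}$, we get
$$\mathbb EW^p\le B^p+\sum_{r=1}^p\binom pr(\alpha r)^r\sum_lH(l)^{p-r}\le B^p\Big(1+\sum_{r\ge1}\Big(\frac{e^2p\alpha}{B}\Big)^r\Big)\le B^p\Big(1+\frac{2e^2p\alpha}{B}\Big).$$
The last step uses $B\ge B_0$. By Jensen's inequality, $\mathbb EW\le B+2e^2\alpha$. Thus, on $\mathcal A_k$,
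$$\mathbb E[B_k\mid\mathcal F_k]\le B_{k-1}+Ca^2+2e\,n_k\varrho_k^2 .$$
Off $\mathcal A_k$, comparison with $w=0$ gives $B_k\le B_{k-1}+n_k$.

*Step 3: summation.* By (7), $\varrho_k=\mathbb E[|u|\,\mathbb I\{n_k<pu^2/a^2\}]$. Minkowski's inequality gives
$$\Big(\sum_kn_k\varrho_k^2\Big)^{1/2}\le\mathbb E\Big[|u|\Big(\sum_kn_k\mathbb I\{n_k<pu^2/a^2\}\Big)^{1/2}\Big]\le\frac{\sqrt{2p}}a\,\mathbb Eu^2\le a\sqrt{2p}.$$
Also $\sum_kn_k\Pr[\mathcal A_k^c]\le C\le Ca^2$. Hence $\mathbb EB_m\le Ca^2(p+m)\le Ca^2L_m$, and (10) completes the proof. ∎

## EC.4. Bounding the Regret over Long Horizons

*Proof of Theorem 1(b).* The argument of §4.5, with $m=\min\{k_*,\lceil\log_2T\rceil\}$, bounds the regret in the first $k_*$ epochs by $C(q\log d+T\tau^2)$. Later forced rounds cost at most $C\log T$. Since $N_k\ge C_1L_k$ throughout, Proposition 2(i) continues to apply.

Fix $k\ge k_*$ and put $n=n_k$. Let $\Gamma_k$ be the event that the matrices $G_i$ computed from $\mathcal S_k$ satisfy $G_i\succeq\mu I_d$ for all optimal arms. On $\Gamma_k$, the least squares estimate of $z^\top\bar\beta_i$ uses the symmetric weights
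$$w_t=z^\top G_i^{-1}X_t\,\mathbb I\{\pi_t=i\}/n .$$
They satisfy $\sum_tw_tX_t=z$ and $\|w\|_2^2\le\|z\|_2^2/(\mu n)$. Let $\psi$ be the error of an unthresholded contrast between optimal arms. By Lemma 1, given $\mathcal F_k$ and the unordered pairs, on $\Gamma_k$,
$$z^\top\psi\ \text{ is }\ C\|z\|_2/\sqrt n\text{-subgaussian for every fixed }z.\tag{11}$$
Choose $C_3\ge1$ so that $\mathbb E[\psi(j)^2\mathbb I\{|\psi(j)|>\lambda/2\}]\le C/(nd^2)$ under this conditioning.

*Uniformly random epochs are rare.* A thresholded contrast has $\ell_1$ error at most $d(\|\psi\|_\infty+\lambda)$. Since $n\ge C_4d^4$, for $C_4$ large the probability that $\Gamma_k$ holds and this error exceeds $h/4$ is at most $C4^{-k}$.

With errors at most $h/4$ and the correct active set, the next batch is covering. A uniformly random batch is also covering, and so is $\mathcal S_{k_*}$ on $\mathcal A_{k_*}$. Hence each $\mathcal S_k$ with $k\ge k_*$ is covering except with probability $C4^{-k}$.

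For a covering batch and an optimal arm, $\mathbb E[G_i\mid\mathcal F_k]\succeq2\mu I_d$. Applying Hoeffding's inequality entrywise bounds the operator norm of the deviation by $Cd\sqrt{L_k/n}\le\mu$, except with probability $C4^{-k}$. Thus $\Pr[\Gamma_k^c]\le C4^{-k}$. Uniformly random epochs and incorrect active sets therefore cost at most $C$ in total.

*The remaining epochs.* Work on $\Gamma_k$. For a contrast $\delta$, let $J=\{j:|\delta(j)|>2\lambda\}$, so that $|J|\le s+\tau/\lambda$. We claim that
$$\|\hat\delta-\delta-\psi_J\|_1\le\|\delta_{J^c}\|_1+\sum_j|\psi(j)|\,\mathbb I\{|\psi(j)|>\lambda/2\}.\tag{12}$$
There are four cases:

- A kept coordinate in $J$ contributes zero.
- A discarded coordinate in $J$ contributes at most $\lambda<|\psi(j)|$.
- A discarded coordinate outside $J$ contributes $|\delta(j)|$.
- A kept coordinate outside $J$ contributes $|\psi(j)|$, which either exceeds $\lambda/2$ or is less than $|\delta(j)|$.

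Let $\rho_k$ be the maximum of the right side of (12) over pairs of optimal arms, and let $Z(x)$ be the corresponding maximum of $|x^\top\psi_J|$. We have
$$\|\delta_{J^c}\|_1\le\tau+\sum_{j\in D}|\delta(j)|\,\mathbb I\{|\delta(j)|\le2\lambda\}.$$
Let $m=\lceil\log_2T\rceil$. The argument of §4.4, using (5) with $B=C\log d$, gives
$$\sum_{k_*\le k<m}n_k\mathbb E[\rho_k^2\,\mathbb I(\Gamma_k)]\le C(s^2\log d+\log T+T\tau^2).\tag{13}$$

When $A_{k+1}=\mathcal K_{opt}$, the arm chosen at $x$ in $\mathcal S_{k+1}$ has gap at most $4\max\{\rho_k,Z(x)\}$. By Assumption 2, gaps of at most $4\rho_k$ cost at most $C\rho_k^2$ per round.

For the other gaps, (11) gives $\Pr[4Z(x)\ge y]\le2K^2e^{-y^2/V}$ for each fixed $x$, where $V=C(s+\tau/\lambda)/n$. Splitting the range of $|X^\top\delta_{ii'}|$ into intervals of length $\sqrt V$, Assumption 2 yields
$$\mathbb E\Big[|X^\top\delta_{ii'}|\,e^{-(X^\top\delta_{ii'})^2/V}\Big]\le C_0V\sum_{r\ge0}(r+1)^2e^{-r^2}.$$
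These gaps thus cost at most $CV\le C(s/n+\tau^2)$ per round. Summing over epochs and adding (13) proves the theorem. ∎

## EC.5. Proofs of the Lower Bounds

We use the Bretagnolle–Huber inequality: for probability measures $P,Q$ and any event $E$,
$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{14}$$
In both proofs, $U$ is uniform on $[-1,1]$.

*Proof of Theorem 2.* Let an integer $m\ge1$ and a number $\rho>0$ satisfy
$$m\le2T^{1/6},\qquad T\rho^2\le\tfrac12\log d,\qquad\epsilon:=m\rho\le T^{-1/3}.$$
Set $X=(U,W)$. Given $U$, let $W$ be uniform on $\{\pm1\}^{d-1}$ if $|U|>\epsilon$, and let $W=\mathbf 1$ otherwise.

Take $m$ disjoint blocks of coordinates of $W$, each of size $B=\lfloor(d-1)/m\rfloor\ge d/(2m)$. Let $v$ equal $\rho$ at one independently and uniformly chosen coordinate of each block, and zero elsewhere. Put $\beta_2=0$. The null instance has $\beta_1=(1/2,0)$, and the alternatives have $\beta_1=(1/2,v)$.

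These instances satisfy Assumptions 1–3 with $C_0=4$, $h=1/8$ and $p_*=1/4$. Since $\epsilon\le1/8$, the sets $U_1$ and $U_2$ contain $\{U>1/2\}$ and $\{U<-1/2\}$ respectively. Hence $\Sigma_i\succeq I_d/8$.

Reveal the reward of arm 1 after every round, which can only help the policy. Let $P_0$ be the null law of the resulting data, and let $\bar P$ be the mixture over alternatives. For independent copies $v,v'$, the Gaussian likelihood ratio gives
$$1+\chi^2(\bar P\|P_0)=\mathbb E_{v,v'}\Big(\mathbb E_We^{(W^\top v)(W^\top v')}\Big)^T .$$
The exponent has magnitude at most $\epsilon^2$ and mean at most $v^\top v'+\epsilon^3$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$1+\chi^2\le e^{2T\epsilon^3}\Big(1+\frac{e^{T\rho^2}-1}B\Big)^m\le\exp\big(2+2m^2/\sqrt d\big)\le e^{10}.$$
Hence $\mathrm{KL}(\bar P\|P_0)\le10$.

The event $-\epsilon\le U\le-\epsilon/2$ has probability $\epsilon/4$. On it, arm 1 loses at least $\epsilon/4$ under the null, and arm 2 loses at least $\epsilon/2$ under every alternative. Apply (14) in each round, conditionally on $X_t$. The null regret and the average alternative regret then sum to at least $cT\epsilon^2$.

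First take $m=s-1$, $\rho^2=\log d/(2T)$ and $D=\operatorname{supp}(\beta_1)$. This gives the bound $cs^2\log d$ with $s$-sparse arms. If $\tau>0$, next take $m=\lceil\tau\sqrt T\rceil$, $\rho=\tau/m$ and $D=\{1\}$. This gives $cT\tau^2$. The larger of the two bounds proves the claim. ∎

*Proof of Theorem 3.* Let $W_0,\ldots,W_T$ be independent uniform signs, independent of $U$. Set
$$X=(1,U,V,W_1,\ldots,W_T),\qquad V=\tfrac18\big(\mathbb I\{U>0\}+W_0/\sqrt T\big).$$
Let $\theta=(1,1,-1,1,\ldots,1)/(4d)$ and $\epsilon=T^{-1/3}/36$. The two instances are
$$\beta_1=\theta+e_2/2,\quad\beta_2=\theta\qquad\text{and}\qquad\beta_1'=\beta_1+\epsilon e_1-8\epsilon e_3,\quad\beta_2'=\beta_2-8\epsilon e_3 .$$
The reward differences between the arms are $U/2$ and $U/2+\epsilon$. Assumptions 1–3 hold with $C_0=2$, $h=1/8$ and $p_*=1/4$. Assumption 4(a) holds with $D=\{1,2\}$ and $\tau=0$.

On each $U_i$, the variable $U$ has constant sign and is uniform on an interval of length at least $1/2$. So, for some $\kappa\in\{0,1/8\}$,
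$$v^\top\Sigma_iv\ge c\big(|v(1)+\kappa v(3)|+|v(2)|\big)^2+\frac{v(3)^2}{64T}+\sum_{l>3}v(l)^2 .$$
This gives $\|v\|_1^2\le Cd\,v^\top\Sigma_iv$, which is compatibility for the common support $[d]$ of the arms. On the cone for $D$, we have $|\kappa v(3)|\le\frac38\|v_D\|_1$. The first term is then at least $c(5/8)^2\|v_D\|_1^2$, so compatibility also holds for $D$.

Let $R_T$ and $R_T'$ be the regrets in the two instances. We may assume $R_T\le T\epsilon^2$, since otherwise we are done. Let $N$ be the expected number of mistakes in the first instance. A mistake with $|U|>2\epsilon$ costs at least $\epsilon$, so
$$N\le2\epsilon T+R_T/\epsilon\le3\epsilon T .$$

The arm that is best in the first instance has means differing by $\epsilon/\sqrt T$ between the instances. For the other arm, they differ by at most $\epsilon+\epsilon/\sqrt T$. By the chain rule, the divergence between the laws of the history is at most $\epsilon^2(N+1)\le1$.

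The event $-3\epsilon/2\le U\le-\epsilon/2$ has probability $\epsilon/2$. On it, the two instances have opposite best arms, each with gap at least $\epsilon/4$. Applying (14) in each round gives $R_T+R_T'\ge T\epsilon^2/(16e)$, which has order $T^{1/3}$. ∎
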